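# Can an Elbow Hide Behind a Plateau? – Diminishing Returns in $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The separability $S_k$ of a data set is the ratio of its optimal $k$-means loss to its optimal $(k-1)$-means loss. We ask how the values of this measure for different $k$ constrain one another.

Let $\Delta_k$ be the drop in the optimal loss when a $k$-th cluster is allowed. On the line these drops never increase. In higher dimension, an almost useless cluster can be followed by a very useful one. We determine how far this can go: *the largest possible ratio $\Delta_k/\Delta_j$ with $j<k$, over all data sets in $\mathbf R^m$, is $\Theta(m^{3/2})$*.

We also prove a dimension-free bound. It implies that $1-S_k=\Omega((1-S_{k+1})^2)$ for every data set, and the exponent 2 is optimal.

Finally, we obtain the order of the successive differences of quantization errors for every distribution whose error has the order of a negative power of $k$.

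## 1. INTRODUCTION

Ackerman and Ben-David [1] compare notions of clusterability with each other, for a fixed number of clusters. To compare separability with the variance ratio, they express the latter through the sequence $S_2,\dots,S_k$. This raises a question about the sequence itself. Can a data set show a pronounced structure for $k+1$ clusters and no trace of it for $k$?

The question matters to anyone who adds clusters until the loss stops improving. That rule presumes diminishing returns, so that a plateau in the optimal loss is not followed by a cliff. Adding centers to a fixed solution does have diminishing returns. Optimal solutions, however, are not nested, and one more center may make an unrelated clustering the best one.

We show that the failure of diminishing returns is limited in two ways. First, *separability for $k+1$ clusters forces separability for $k$ clusters*, with a quadratic loss that cannot be avoided. Second, *in $\mathbf R^m$ no drop exceeds an earlier drop by more than a factor $O(m^{3/2})$*, whatever the numbers of points and clusters. A construction with two consecutive drops attains this order. To our knowledge, no bound depending only on the dimension was previously known, even in the plane.

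We start with definitions and earlier work, followed by the basic inequalities between two optimal clusterings. We then prove the bound in terms of separability and the bound in terms of dimension, each with a matching example.

## 2. FRAMEWORK AND DEFINITIONS

A data set is a set $X\subseteq\mathbf R^m$ of $n$ points. The loss of a set $C$ of centers is $\sum_{x\in X}\operatorname{dist}(x,C)^2$, and $OPT_k$ is the least loss of $k$ centers. For $k\le n$, the centers of an optimal solution are distinct. Each point is assigned to a nearest center, and each center is the center of mass of its non-empty cluster.

**DEFINITION 1 (SEPARABILITY AND DROP).** *For $2\le k\le n$, the separability of $X$ is $S_k=OPT_k/OPT_{k-1}$, and its $k$-th drop is $\Delta_k=OPT_{k-1}-OPT_k$.*

Drops are positive, and smaller values of $S_k$ indicate better clusterability.

**DEFINITION 2 (REBOUND).** *For $2\le j<k\le n$, the rebound of $X$ from $j$ to $k$ is $\Delta_k/\Delta_j$.*

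The sequence $OPT_k$ is convex exactly when no rebound exceeds 1.

One of our examples uses points with positive real masses. This is only a convenience. We can approximate the masses by rationals, clear denominators, and replace each point by the corresponding number of distinct nearby points. Up to a common factor, the optimal losses change arbitrarily little.

We write $a_+=\max(a,0)$. Except in Section 6.3, the constants in asymptotic notation are absolute.

## 3. PREVIOUS WORK

### 3.1 Separability

Separability is due to Ostrovsky, Rabani, Schulman, and Swamy [13]. Awasthi, Blum, and Sheffet [3] give an approximation scheme for data with $S_k$ bounded away from 1, and Cohen-Addad and Schwiegelshohn [6] analyze local search on such data. Our proof of Theorem 1 borrows their distinction between cheap and expensive clusters. From [6] we also take the idea of counting the clusters that contain no center, or several centers, of a second solution.

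Bhattacharyya, Kannan, and Kumar [5] and Schubert [14] show that elbow rules can select the wrong number of clusters. Our question concerns the shapes that the optimal loss curve can have.

### 3.2 Convexity

On the line, $OPT_k$ is convex in $k$. This follows from the Monge property of interval costs [2, 10]. Convexity also holds in ultrametric spaces [7].

In general, the usual argument for greedy submodular maximization [12] bounds the rebound from $j$ to $k$ by $k-1$. We recall it in Section 4. Our example showing that it is tight up to a constant adapts the graph embedding used in the hardness proofs of [4, 11].

### 3.3 Quantization

For probability distributions, drops appear in the work of Graf, Luschgy, and Pagès [9]. They bound them by inserting or deleting a single center, as we do in Lemma 1. Under regularity assumptions on the density, they show that the $k$-th drop has order $k^{-1-2/m}$. For squared Euclidean loss, Corollary 2 removes these assumptions.

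## 4. COMPARING TWO OPTIMAL CLUSTERINGS

The following notation is used in both upper bounds. Fix $2\le j<k\le n$ and put $\delta=\Delta_j$. Let $L$ be an optimal set of $j-1$ centers and $O$ an optimal set of $k$ centers.

A point $x$ is assigned to $\ell(x)\in L$ and to $o(x)\in O$. We write $\rho=\|x-\ell(x)\|$ and $R=\|x-o(x)\|$, suppressing the argument $x$.

For $o\in O$, let $X_o$ be its cluster, $w_o=|X_o|$, and $D_o=\operatorname{dist}(o,O\setminus\{o\})$. The least cost of deleting a center of $O$ is
$$\Lambda=\min_{o\in O}\sum_{x\in X_o}e(x),\qquad\text{where } e(x)=\operatorname{dist}(x,O\setminus\{o(x)\})^2-R^2 .$$

**LEMMA 1.** *For all $y\in\mathbf R^m$, $A\subseteq X$, and $o\in O$:*

*(a) $\sum_X(\rho^2-\|x-y\|^2)_+\le\delta$.*

*(b) $\|\sum_A(x-y)\|^2\le|A|\big(\delta+\sum_A(\|x-y\|^2-\rho^2)\big)$.*

*(c) $\Delta_k\le\Lambda\le w_oD_o^2$.*

*(d) $\sum_X(R^2-\|x-y\|^2)_+\le\Lambda$.*

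**PROOF.** The sum in (a) is the saving from adding $y$ to $L$.

For (b), apply (a) to the center of mass $\mu$ of $A$, and use
$$\sum_A\|x-\mu\|^2=\sum_A\|x-y\|^2-\frac1{|A|}\Big\|\sum_A(x-y)\Big\|^2 .$$

For (c), deleting a center leaves $k-1$ centers, and moving all of $X_o$ to the other center nearest to $o$ costs exactly $w_oD_o^2$.

For (d), delete a center at cost $\Lambda$ and then add $y$. The addition saves at least the sum in (d), and the resulting loss is at least $OPT_k$. $\square$

Put $\gamma_o=\sum_{X_o}(\rho^2-R^2)$. By (a),
$$\gamma_o\le\delta\qquad\text{and}\qquad\sum_{o\in O}\gamma_o=OPT_{j-1}-OPT_k. \tag{1}$$
In particular $\Delta_j+\Delta_k\le k\Delta_j$, which is the bound $k-1$ mentioned above.

## 5. REBOUND VERSUS SEPARABILITY

We show that a large rebound is possible only over a range of cluster numbers in which the loss hardly changes.

**THEOREM 1.** *For every data set and all $2\le j<k\le n$,*
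$$\frac{\Delta_k}{\Delta_j}\le\frac{1500}{1-S_jS_{j+1}\cdots S_k}.$$

**PROOF.** Let $F=OPT_{j-1}$. By (1) and Lemma 1(c), it suffices to show that $\sum_o\gamma_o\le1500\,\delta F/\Lambda$.

Call $o$ *expensive* if $\sum_{X_o}(\rho^2+R^2)\ge\Lambda/288$. There are at most $576F/\Lambda$ expensive centers. For every $x\in X_o$ we have $\operatorname{dist}(o,L)\le\rho+R$. So if $o$ is not expensive, then $w_o\operatorname{dist}(o,L)^2<\Lambda/144$, and hence $\operatorname{dist}(o,L)<D_o/12$.

The balls of radius $D_o/3$ around the centers $o$ are disjoint, and a ball that misses $L$ has an expensive center. Since $|L|<|O|$, the balls containing several points of $L$ are fewer than those containing none. Thus at most $1152F/\Lambda$ centers are expensive or have several points of $L$ in their ball. Together they contribute at most $1152\,\delta F/\Lambda$.

Consider any other center $o$, and write $w=w_o$ and $D=D_o$. Its ball contains exactly one $\ell\in L$, at distance $t<D/12$ from $o$. Let $Y$ be the cluster of $\ell$, and put
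$$A=X_o\cap Y,\qquad B=X_o\setminus Y,\qquad B'=Y\setminus X_o .$$
For $x\in B$ we have $D/3\le R+\rho\le 2R+t$, so $R\ge D/8$. For $x\in B'$ we have $\|x-o\|\ge D/2$, so $\rho\ge D/3$. Therefore
$$|B|\le\frac{64}{D^2}\sum_{X_o}R^2\le\frac w4,\qquad |B'|\le\frac9{D^2}\sum_Y\rho^2 .$$

Let $B_+=\{x\in B:\rho\ge R\}$. By Lemma 1(b), and because $\ell$ is the center of mass of $Y$,
$$\Big\|\sum_{B_+}(x-o)\Big\|\le\sqrt{\delta|B|},\qquad\Big\|\sum_A(x-\ell)\Big\|=\Big\|\sum_{B'}(x-\ell)\Big\|\le\sqrt{\delta|B'|}.$$
Since $\rho\le\|x-\ell\|$ and $|A|-|B_+|\ge w/2$,
$$\begin{aligned}
\gamma_o&\le\sum_A\big(2\langle x-\ell,o-\ell\rangle-t^2\big)+\sum_{B_+}\big(2\langle x-o,o-\ell\rangle+t^2\big)\\
&\le2t\big(\sqrt{\delta|B'|}+\sqrt{\delta|B|}\big)-wt^2/2\\
&\le\frac{4\delta(|B|+|B'|)}{w}\ \le\ \frac{4\delta}{\Lambda}\Big(64\sum_{X_o}R^2+9\sum_Y\rho^2\Big).
\end{aligned}$$
Different centers $o$ have different clusters $Y$. These terms therefore total at most $292\,\delta F/\Lambda$, which completes the proof. $\square$

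**COROLLARY 1.** *For every data set and $2\le k<n$, we have $1-S_k\ge(1-S_{k+1})^2/1501$.*

**PROOF.** Let $g=1-S_k$ and $g'=1-S_{k+1}$. Then $\Delta_{k+1}/\Delta_k=g'(1-g)/g$ and $1-S_kS_{k+1}\ge g'$. Theorem 1 gives $g'^2(1-g)\le1500g$, so $g'^2\le1501g$. $\square$

Theorem 1 also gives $\Delta_k^2\le1500\,\Delta_j\,OPT_{j-1}$. Thus, if one step removes only an $\epsilon$ fraction of the current loss, no later step removes more than a $39\sqrt\epsilon$ fraction of that loss.

The next example shows that Theorem 1, Corollary 1, and the bound $k-1$ are all tight up to constants.

**THEOREM 2.** *For every $s\ge2$ there is a data set with $\Delta_{s+2}/\Delta_{s+1}\ge s/8$, $\ 1-S_{s+1}=O(1/s^2)$, and $1-S_{s+2}=\Theta(1/s)$.*

**PROOF.** Let $\xi=1/(6s)$, and let $e_1,\dots,e_s,f_1,\dots,f_{s+2}$ be orthonormal. Take the $n=s(s+2)$ points $e_p+\sqrt{1+\xi}\,f_q$, viewed as a grid with $s$ rows and $s+2$ columns. A *line* is a row or a column.

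For a cluster $C$, let $P$ count its ordered pairs of distinct points in a common column, and let $Q$ count its ordered pairs in no common line. The loss of $C$ is
$$\frac1{2|C|}\sum_{x,y\in C}\|x-y\|^2=(1+\xi)(|C|-1)+\frac{Q-\xi P}{|C|}.$$
Clustering by rows and by columns gives
$$OPT_s\le(1+\xi)(n-s),\qquad OPT_{s+2}\le n-s-2 .$$

Now take any $(s+1)$-clustering. For each cluster $C$, choose a line containing the largest number $\sigma$ of its points, and let $v=|C|-\sigma$.

Each point shares a line with at most $2\sigma-2$ others in $C$, so $Q/|C|\ge v-\sigma+1$. Each point off the chosen line shares a line with at most one point on it, so $Q\ge2v(\sigma-1)$. Using the first bound when $\sigma=1$ or $v\ge2\sigma$, and the second otherwise, we get $Q/|C|\ge v/3$. Also $P/|C|\le2v$ if the chosen line is a row, and $P/|C|\le s$ always.

Suppose that $c$ clusters choose a column. If $c\ge1$, at least $(c-1)(s+2-c)\ge c-1$ points lie on no chosen line. In all cases, then, the numbers $v$ sum to at least $c-1$. Since $1/3-2\xi\ge1/6$,
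$$OPT_{s+1}\ge(1+\xi)(n-s-1)+\frac{c-1}6-\xi sc=(1+\xi)(n-s-1)-\frac16 .$$
Hence $\Delta_{s+1}\le5/4$ and $s/6\le\Delta_{s+2}\le(s+1)\Delta_{s+1}$. Both $OPT_s$ and $OPT_{s+1}$ are $\Theta(s^2)$, and the claims follow. $\square$

## 6. REBOUND VERSUS DIMENSION

The grid has a rebound proportional to its dimension. We now show that the largest rebound in $\mathbf R^m$ has order $m^{3/2}$.

### 6.1 Upper bound

**THEOREM 3.** *For every $X\subseteq\mathbf R^m$ and all $2\le j<k\le n$, we have $\Delta_k/\Delta_j=O(m^{3/2})$.*

We return to the notation of Section 4. The dimension enters through one lemma, which limits the number of points that a single location can serve almost as well as $L$ does. Call $x$ *tight at $y$* if
$$\|x-y\|^2\le\Big(1+\frac1{16m}\Big)\rho^2 .$$
Every point is tight at $\ell(x)$.

**LEMMA 2.** *If every point of $A\subseteq X$ is tight at $y$ and has $\rho\ge r>0$, then*
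$$|A|\le\frac{11m\delta}{r^2},\qquad\sum_A\rho\le\frac{32m\delta}r,\qquad\Big\|\sum_A(x-y)\Big\|\le\frac{10\sqrt m\,\delta}r .$$

**PROOF.** Suppose first that $r\le\rho<2r$ on $A$. For $x\in A$ let $z=x-y$, so that $\|z\|^2\le\rho^2+r^2/(4m)$.

Let $u$ be a uniformly random unit vector and $y'=y+ru/\sqrt{2m}$. By symmetry and the standard bound $\mathbf E|\langle z,u\rangle|\ge\|z\|/\sqrt{2m}$,
$$\mathbf E(\rho^2-\|x-y'\|^2)_+\ge\frac12\Big(\rho^2-\|z\|^2+\frac{r\|z\|}m-\frac{r^2}{2m}\Big)\ge\frac{r^2}{8m}.$$
The last step is immediate if $\|z\|\ge r$. Otherwise it follows from $\rho^2-\|z\|^2\ge r(r-\|z\|)/m$.

Lemma 1(a) now gives $|A|\le8m\delta/r^2$. Lemma 1(b) then gives $\|\sum_A(x-y)\|^2\le3\delta|A|\le24m\delta^2/r^2$. For general $A$, sum these bounds over the ranges $2^ir\le\rho<2^{i+1}r$. $\square$

*Proof of Theorem 3*

**PROOF.** By Lemma 1(c), it suffices to show that $\Lambda=O(m^{3/2}\delta)$. We may assume $\Lambda\ge Km^{3/2}\delta$ for a sufficiently large absolute constant $K$. No implied constant below depends on $K$.

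*Step 1: classifying the centers.* Call $\ell\in L$ *inner* for $o\in O$ if $\operatorname{dist}(\ell,O\setminus\{o\})>1.05\,\|\ell-o\|$. This can hold for at most one $o$. Call $\ell$ *outer* if it holds for none, and *paired* if $\ell$ is the only inner center of some $o$.

Let $b$ be the number of *empty* centers of $O$, those with no inner center. If $o$ has $n_o$ inner centers, then $|L|<|O|$ gives
$$\#\{\text{outer centers}\}+\sum_{o}(n_o-1)_+<b .$$
So $b\ge1$, at most $b$ centers of $L$ are outer, and at most $2b$ are not paired.

Let $t_\ell=\operatorname{dist}(\ell,O)$. Put $r_\ell=\max(t_\ell,D_o)/84$ if $\ell$ is inner for $o$, and $r_\ell=t_\ell/84$ if $\ell$ is outer. Both are positive. Let $\tau_\ell=t_\ell/(84r_\ell)\le1$. Call $\ell$ *displaced* if $\tau_\ell>1/(3000m)$, and let $T$ be the sum of $\tau_\ell$ over the displaced centers.

*Step 2: classifying the points.* Call $x$ *foreign* if $\ell(x)$ is not inner for $o(x)$. For a foreign point, with $o=o(x)$, the triangle inequality gives
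$$D_o\le3(R+\rho),\qquad\operatorname{dist}(x,O\setminus\{o\})\le\rho+1.05(R+\rho). \tag{2}$$

Suppose in addition that $\ell=\ell(x)$ is inner for some $o'\ne o$, and let $s=\|\ell-o\|>1.05\,t_\ell$. Then $s-\rho\le R\le\rho+t_\ell$, so $\rho\ge s/42$. As $D_{o'}\le2s$, we obtain
$$\rho\ge r_\ell,\qquad R\le43\rho. \tag{3}$$

A foreign point is *tight* if it is tight at $o(x)$, *close* if $R>50\rho$, and *loose* otherwise. By (2), tight points of $X_o$ have $\rho\ge D_o/7$, while close and loose points of $X_o$ have $R\ge D_o/6$.

By (3), $\ell(x)$ is outer for every close point. Applying Lemma 1(d) to each outer center,
$$V:=\sum_{\text{close}}R^2\le2\sum_{\text{close}}(R^2-\rho^2)\le2b\Lambda. \tag{4}$$

*Step 3: loose points require displacement.* We claim that
$$U:=\sum_{\text{loose}}R^2=O(m^{3/2}\delta T). \tag{5}$$

Fix $\ell$, let $o'\in O$ be nearest to it, and write $t=t_\ell$. Every loose point assigned to $\ell$ has $\rho\ge r_\ell$. For inner $\ell$ this is (3), and for outer $\ell$ it follows from $t\le R+\rho\le51\rho$. Such a point also satisfies
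$$\frac{\rho^2}{16m}<\|x-o'\|^2-\rho^2=2\langle x-\ell,\ell-o'\rangle+t^2. \tag{6}$$
This forces $t>\rho/(33m)\ge r_\ell/(33m)$. Hence only displaced centers have loose points.

We apply Lemma 2 at $y=\ell$. Over the loose points of $\ell$ with $\rho\le\sqrt m\,t$,
$$\sum\rho^2\le\sqrt m\,t\sum\rho\le32m^{3/2}\delta t/r_\ell .$$
The remaining ones have $\rho\ge r':=\max(r_\ell,\sqrt m\,t)$. Summing (6) over them gives
$$\sum\rho^2\le16m\Big(\frac{20\sqrt m\,\delta t}{r'}+\frac{11m\delta t^2}{r'^2}\Big)=O(m^{3/2}\delta t/r_\ell).$$
Since $R\le50\rho$ and $t/r_\ell=84\tau_\ell$, claim (5) follows.

*Step 4: displacement requires close or loose points.* Let $\ell$ be displaced and paired with $o$. Write $t=t_\ell$, $\tau=\tau_\ell$, and $D=D_o$.

Split $X_o$ into the set $A$ of points assigned to $\ell$, the set $B_1$ of tight foreign points, and the set $B_2$ of close and loose points. Let $B'$ be the set of points outside $X_o$ assigned to $\ell$. Since $o$ and $\ell$ are centers of mass,
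$$|A|(o-\ell)=\sum_{B_1\cup B_2}(x-o)-\sum_{B'}(x-\ell).$$
Lemma 2 applies to $B_1$ at $o$, with $r=D/7$. By (3), it also applies to $B'$ at $\ell$, with $r=D/84$. Consequently
$$|A|\,t\le O(\sqrt m\,\delta/D)+\sum_{B_2}R,\qquad|B_1|D^2=O(m\delta)\le\Lambda/2 .$$
Using $w_oD^2\ge\Lambda$, $\ \tau D\le t$, $\ \tau\le1$, and $D\le6R$ on $B_2$, we get
$$\frac{\Lambda\tau}2\le(|A|+|B_2|)D^2\tau\le O(\sqrt m\,\delta)+42\sum_{B_2}R^2 .$$
As $\ell$ is displaced, $\Lambda\tau\ge K\sqrt m\,\delta/3000$. For large $K$ the first term on the right is thus at most $\Lambda\tau/4$, and $\Lambda\tau\le168\sum_{B_2}R^2$.

Sum this over the displaced paired centers, and add at most $2b\Lambda$ for the unpaired ones. By (4) and (5), for large $K$,
$$\Lambda T\le2b\Lambda+168(U+V)\le338\,b\Lambda+\Lambda T/2 .$$
Therefore $T\le676b$, and $U=O(m^{3/2}\delta b)$.

*Step 5: deleting an empty center.* All points in the cluster of an empty center $o$ are foreign, and $e(x)\le D_o(2R+D_o)$.

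- A tight point has $e(x)\le10D_o\rho$. By Lemma 2, these total $O(m\delta)$ in each cluster.
- A loose point has $e(x)\le48R^2$.
- A close point has $e(x)\le R^2/4$, by (2).

Summing the deletion costs of the $b$ empty centers,
$$b\Lambda\le O(m\delta b)+48U+V/4\le O(m^{3/2}\delta b)+b\Lambda/2 .$$
Hence $\Lambda=O(m^{3/2}\delta)$. $\square$

### 6.2 Lower bound

**THEOREM 4.** *For every sufficiently large $m$ there are a data set in $\mathbf R^m$ and an integer $N$ with $\Delta_{N+2}/\Delta_{N+1}=\Omega(m^{3/2})$.*

We first describe the idea. A point of mass $W$, surrounded by a suitable cloud of mass about $m$, offers its center two equally good positions about $\sqrt m/W$ apart. When $W$ has order $m^{3/2}$, this movement reaches the tolerance $1/m$ of Lemma 2. It can then release a heavier cloud, which moves another center further. We stack such switches. The top level releases points to two new centers, and operating the stack pays off only if both are available.

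Let $d$ be large, and write $\mathbf R^{2d+1}$ as an orthogonal sum $E_0\oplus E_1\oplus\mathbf Ru$, with $\dim E_0=\dim E_1=d$ and $\|u\|=1$. Put $\eta=\sqrt{128/d}$. The next lemma describes one switch.

**LEMMA 3.** *Let $z$ be a random unit vector orthogonal to $u$, with mean zero and $\mathbf E\langle z,w\rangle^2\le2\|w\|^2/d$ for all $w$. Let $0<M\le W$, $\ t=M\eta/(W+M)$, and $\pi=4+\eta^2-\eta t$. Then, for every $v$,*
$$W\|v\|^2-M\,\mathbf E\big(\pi-\|2z-\eta u-v\|^2\big)_+\ge\frac W2\min\big(\|v\|^2,\|v+tu\|^2\big).$$

**PROOF.** Write $v=w-su$ with $w\perp u$. The expression inside the positive part is $a+4\langle z,w\rangle-\|w\|^2$, where $a=2\eta s-s^2-\eta t$. Let $\beta$ be the probability that it is positive. Since $z$ has mean zero, Cauchy–Schwarz bounds the expectation by $\beta a+\frac\eta2\sqrt{\beta(1-\beta)}\,\|w\|$.

Put $Q=(1-\beta)s^2+\beta(s-t)^2\ge\beta(1-\beta)t^2$. We have
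$$Ws^2-M\beta a=(1-\beta)Ws^2+\beta(W+M)(s-t)^2\ge WQ,$$
and $M\eta/2\le Wt$. So the left side of the lemma is at least
$$W\big(Q+\|w\|^2-\sqrt Q\,\|w\|\big)\ge\tfrac W2\big(Q+\|w\|^2\big).$$
Finally, $Q\ge\min(s^2,(s-t)^2)$. $\square$

*Proof of Theorem 4*

**PROOF.** Take $d=\lfloor(m-1)/2\rfloor$. All estimates are for sufficiently large $d$.

*Step 1: parameters.* Let $W=\eta d^2/4=\Theta(d^{3/2})$ and $\epsilon=10^{-7}$. Let $r$ be the largest integer with $2^{r-1}\eta^2d^2\le W$, so that $2^r=O(\sqrt d)$. Define
$$M_i=2^i\eta^2d^2\quad(0\le i<r),\qquad M_r=\epsilon d^2,$$
$$t_0=0,\qquad t_i=\frac{M_{i-1}\eta}{W+M_{i-1}}\quad(1\le i\le r).$$
Then $t_i\le\eta/2$ for all $i$, $\ t_r\ge\eta/3$, and $t_i\ge M_i/d^2\ge\eta^2$ for $1\le i<r$.

Write $P_i=2+H_i^2$ and $\pi_i=2+(H_i+t_i)^2$, where $H_i>0$ is determined by
$$\pi_i=4+\eta^2-\eta t_{i+1}\quad(i<r),\qquad P_r=4-t_r .$$
Let $\theta_i=\pi_i-P_i$. Since $H_i=\sqrt2+O(\eta)$,
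$$2.8\,t_i\le\theta_i\le3t_i,\qquad\pi_i\le4.1,\qquad P_0\le4+\eta^2,\qquad P_i\le4-t_i\quad(i\ge1). \tag{7}$$

*Step 2: directions.* Let $n_{r+1}=2$ and $n_i=d^7n_{i+1}^2$. Then $\log n_0=O(\sqrt d\log d)$. For $0\le i\le r+1$, form $Z_i\subseteq E_{i\bmod2}$ from $n_i/2$ independent random vectors with coordinates $\pm1/\sqrt d$, together with their negatives.

By Hoeffding's inequality and a union bound, the following two properties hold with positive probability. First, all these vectors are distinct, with pairwise inner products at most $0.01$. Second, on each $Z_i$ with $i\le r$, every monomial of degree 2 or 6 in the signs has average within $d^{-3}$ of its expectation.

Fix such sets. For a unit vector $w$ and $a$ uniform in $Z_i$ with $i\le r$, expanding the powers gives
$$\mathbf E\langle a,w\rangle^2\le2/d,\qquad\mathbf E\langle a,w\rangle^6\le16/d^3. \tag{8}$$

*Step 3: the data.* Let $h_0=0$ and $h_{i+1}=h_i+H_i+\eta$. Each $a\in Z_i$ with $i\le r$ has a *site* $p_a=a+h_iu$. Let $N$ be the number of sites.

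For $0\le i\le r$, *layer $i$* consists of the light points
$$x_{ab}=2a+b+(h_i+H_i)u\qquad(a\in Z_i,\ b\in Z_{i+1}),$$
each of mass $\omega_i=M_i/n_i$. A *column* (fixed $b$) has mass $M_i$. A *row* (fixed $a$) has mass $\alpha_i=\omega_in_{i+1}$, and $n_i\alpha_i^2=M_i^2/d^7\le1$. We have
$$\|x_{ab}-p_a\|^2=P_i,\qquad\|x_{ab}-(p_a-t_iu)\|^2=\pi_i,$$
and $x_{ab}-p_b=2a-\eta u$ when $i<r$. Every other site $p_c$ has squared distance at least $\|2a+b-c\|^2\ge5.9$ from $x_{ab}$.

For each $a\in Z_i$ with $i\le r$, add a heavy point of mass $W$ at $p_a-\kappa_iu$. Here $\kappa_0=0$ and
$$2W\kappa_it_i=(\alpha_i-\omega_i)\theta_i, \tag{9}$$
so that $2W\kappa_i\le3\alpha_i\le3$.

Using the sites as centers, each serving its heavy point and its row, gives
$$OPT_N\le F:=\sum_{i\le r}n_i(\alpha_iP_i+W\kappa_i^2).$$

*Step 4: two more centers save much.* Move each center from $p_a$ to $p_a-t_iu$, and add centers at $b+(h_r+H_r)u$ for the two vectors $b\in Z_{r+1}$. Assign every $x_{ab}$ to the center of $b$.

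By (9), the cost of a heavy point of level $i$ changes by $Wt_i^2-(\alpha_i-\omega_i)\theta_i$. For $i<r$, a column of layer $i$, together with the term $Wt_{i+1}^2$ of its new center, costs
$$M_i\big(4+(\eta-t_{i+1})^2\big)+Wt_{i+1}^2=M_i\pi_i=M_i(P_i+\theta_i).$$
Layer $r$ has mass $2M_r$ and costs $4=P_r+t_r$ per unit of mass. Since $n_i\omega_i=M_i$ and $\alpha_r=2\omega_r$,
$$OPT_{N+2}-F\le\sum_{i<r}M_i\theta_i-M_r(\theta_r-2t_r)\le3W\eta-0.8\,M_r\eta/3\le-\epsilon W. \tag{10}$$

*Step 5: the reach of one center.* Fix $y$, and consider the light points at squared distance at most $4.1$ from it. The heights of the layers differ by at least $1.4$, so these points lie in at most three layers.

Within a layer, they lie in one column and at most 11 rows. To see this, let $y_1$ and $y_2$ be the projections of $y$ on the subspaces containing $Z_i$ and $Z_{i+1}$. At most one $b$ has $\|b-y_2\|^2<0.49$. For every other $b$ we need $\|2a-y_1\|^2\le3.61$. If $s$ vectors $a$ satisfy this, their variance gives $4(0.99-1/s)\le3.61$, so $s\le11$.

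Moreover, every column satisfies
$$\sum_{a\in Z_i}\omega_i\big(P_i-\|x_{ab}-y\|^2\big)_+=O(1). \tag{11}$$
Indeed, $\|x_{ab}-y\|^2\ge\|2a-y_1\|^2\ge4-4\langle a,w\rangle^2$, where $w$ is a unit vector parallel to $y_1$. For $i=0$, (7) and (8) bound the sum by $M_0(8/d+\eta^2)=O(1)$. For $i\ge1$, the inequality $(g-t)_+\le g^3/t^2$ for $g\ge0$ bounds it by $1024M_i/(d^3t_i^2)$. This is $O(1)$ by the lower bounds on $t_i$ in Step 1.

*Step 6: one more center saves little.* Take any $N+1$ centers. Call $a$ *held* if the center $c_a$ nearest to its heavy point is within $1/200$ of that point. In that case $v_a=c_a-p_a$ has norm at most $0.01$, and these centers are distinct.

If $q$ sites are not held, there are $q+1$ other centers, which we call *free*. Let $\phi(x)$ be the squared distance from $x$ to the nearest free center. The heavy point of a site that is not held costs at least $W/40000$, while this point and its row contribute at most 6 to $F$.

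If $a\in Z_i$ is held, the center nearest to $x=x_{ab}$ is $c_a$, $c_b$, or a free center. Its squared distance from $x$ is therefore at least
$$\min\big(\|x-c_a\|^2,\pi_i,\phi(x)\big)-\big(\pi_i-\|x-c_b\|^2\big)_+,$$
where the last term is present only if $b$ is a held site. Charge that term to $b$.

The heavy point of a held $a\in Z_i$ costs $W\|v_a\|^2+2W\kappa_i\langle v_a,u\rangle+W\kappa_i^2$. By Lemma 3, the term $W\|v_a\|^2$ together with the charges to $a$ is at least
$$\tfrac W2\|v_a+s_at_iu\|^2\qquad\text{for some }s_a\in\{0,1\}.$$
For $i=0$ there are no charges, and we take $s_a=0$.

The other terms involving $v_a$ are the linear term and the minima in row $a$. Their sum is $8\alpha_i$-Lipschitz in $v_a$. We may thus replace $v_a$ by $-s_at_iu$, with an error of at most
$$\max_{\lambda\ge0}\big(8\alpha_i\lambda-W\lambda^2/2\big)=32\alpha_i^2/W .$$
These errors total at most $32(r+1)/W\le1$. By (9), the loss minus $F$ is consequently at least
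$$-1+q\Big(\frac W{40000}-6\Big)+\sum_{a\text{ held}}\Big[s_a\omega_i\theta_i-\sum_b\omega_i\big(P_i+s_a\theta_i-\phi(x_{ab})\big)_+\Big], \tag{12}$$
where $i$ denotes the level of $a$.

By Step 5, a free center contributes to the subtracted sums in at most three layers. In layer $i$, its 11 rows contribute $O(1)$. By (11), its column contributes at most $O(1)+\sum_a s_a\omega_i\theta_i$, summed over the held $a\in Z_i$.

If $q=0$, there is only one free center. The sums $\sum_a s_a\omega_i\theta_i$ are then canceled by the positive terms of (12), so (12) is at least $-O(1)$.

If $q\ge1$, each of the at most $2q$ free centers contributes at most $O(1)+3\max_iM_i\theta_i\le19\epsilon W$. Their total is less than $q(W/40000-6)$, so (12) is at least $-1$.

Hence $OPT_{N+1}\ge F-O(1)$. It follows that $\Delta_{N+1}=O(1)$, while (10) gives $\Delta_{N+2}\ge\epsilon W-O(1)=\Omega(m^{3/2})$. $\square$

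### 6.3 Distributions

For a distribution $P$ on $\mathbf R^m$ with finite second moment, let $V_k=\inf_{|C|\le k}\int\operatorname{dist}(x,C)^2\,dP(x)$. The constants in this subsection may depend on $P$.

**COROLLARY 2.** *If $V_k=\Theta(k^{-s})$ for some $s>0$, then $V_{k-1}-V_k=\Theta(k^{-s-1})$.*

**PROOF.** The quantity $\sqrt{V_k}$ is 1-Lipschitz in the quadratic Wasserstein distance, and $P$ is a limit in that distance of uniform distributions on finite sets. So Theorem 3 holds for the drops $\Delta_k=V_{k-1}-V_k$. That is, $\Delta_k\le K\Delta_j$ for all $j\le k$, with $K$ depending only on $m$.

Summing over $k/2<j\le k$ gives $\Delta_k\le2KV_{\lfloor k/2\rfloor}/k$. For the other direction, choose an integer $A$ with $V_{Ak}\le V_k/2$ for all $k$. Then $V_k/2\le\sum_{k<i\le Ak}\Delta_i\le AkK\Delta_k$. $\square$

Zador's theorem [8, Theorem 6.2] states that $k^{2/m}V_k$ has a finite positive limit whenever $P$ has a non-zero absolutely continuous part and a finite moment of some order above 2. For every such distribution, the $k$-th drop therefore has order $k^{-1-2/m}$, and $1-S_k$ has order $1/k$.

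## 7. CONCLUSIONS

The separability values of a data set are not independent of one another. A sharp drop in the optimal loss forces a noticeable drop at the preceding step, with a quadratic relation between the two. In $\mathbf R^m$, diminishing returns hold up to a factor of order exactly $m^{3/2}$.

We have not optimized the constants, and the exact largest rebound in the plane remains open. The example of Theorem 4 also uses superpolynomially many clusters. It would be interesting to know the largest rebound as a joint function of $m$ and $k$.

## 8. REFERENCES

- [1] M. Ackerman and S. Ben-David. "Which Data Sets are 'Clusterable'? – A Theoretical Study of Clusterability." See also "Clusterability: A Theoretical Study," *AISTATS*, 2009.
- [2] A. Aggarwal, B. Schieber, and T. Tokuyama. "Finding a Minimum-Weight $k$-Link Path in Graphs with the Concave Monge Property and Applications." *Discrete & Computational Geometry*, 12, 1994.
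- [3] P. Awasthi, A. Blum, and O. Sheffet. "Stability Yields a PTAS for $k$-Median and $k$-Means Clustering." *FOCS*, 2010.
- [4] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. "The Hardness of Approximation of Euclidean $k$-Means." arXiv:1502.03316, 2015.
- [5] C. Bhattacharyya, R. Kannan, and A. Kumar. "Algorithms for Finding $k$ in $k$-Means." arXiv:2012.04388, 2020.
- [6] V. Cohen-Addad and C. Schwiegelshohn. "On the Local Structure of Stable Clustering Instances." arXiv:1701.08423, 2017.
- [7] A. Draganov et al. "Ultrametric Cluster Hierarchies: I Want 'em All!" arXiv:2502.14018, 2025.
- [8] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Lecture Notes in Mathematics 1730, Springer, 2000.
- [9] S. Graf, H. Luschgy, and G. Pagès. "The Local Quantization Behavior of Absolutely Continuous Probabilities." *Annals of Probability*, 40(4), 2012.
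- [10] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, and M. Song. "Fast Exact $k$-Means, $k$-Medians and Bregman Divergence Clustering in 1D." arXiv:1701.07204, 2017.
- [11] E. Lee, M. Schmidt, and J. Wright. "Improved and Simplified Inapproximability for $k$-Means." arXiv:1509.00916, 2015.
- [12] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. "An Analysis of Approximations for Maximizing Submodular Set Functions – I." *Mathematical Programming*, 14, 1978.
- [13] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. "The Effectiveness of Lloyd-Type Methods for the $k$-Means Problem." *FOCS*, 2006.
- [14] E. Schubert. "Stop Using the Elbow Criterion for $k$-Means and How to Choose the Number of Clusters Instead." arXiv:2212.12189, 2022.
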